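# Limits of instance optimality for signal recovery via minimizing the block $q$-ratio sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Zhou (2021) for block $q$-ratio sparsity minimization cover a non-sparse signal only when its own $q$-ratio sparsity is small. We ask whether a well-chosen matrix can remove this restriction. For signals with $M$ blocks of length $d$, let $\Gamma$ be the worst-case ratio of the $\ell_{2,1}$ recovery error to the best $k$-block approximation error. For every matrix with at most $Md/2$ rows, we prove $\Gamma\ge c\sqrt k$ when $q=2$ and $d\ge kM\log(2k)$. When $q>2$ we prove $\Gamma\ge c(k^{1-2/q}/\log(2M))^{1/6}$ for all $d$, with exponent $1/2$ in place of $1/6$ if $d=1$. For sufficiently large $M$, two constructions attain the order $\sqrt k$ up to logarithmic factors, for $q=2$ with even $d$ and for $q=\infty$ with $d=1$. For Gaussian matrices we obtain a lower bound for all $q>1$ that grows with the number of measurements.

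## 1. Introduction

In block sparse compressive sensing, a signal $x\in\mathbb R^N$ consists of $M$ blocks $x[1],\dots,x[M]\in\mathbb R^d$, with $N=Md$. It is to be recovered from $y=Ax$, where $A\in\mathbb R^{m\times N}$ and $m<N$. Since signals are rarely exactly sparse, the recovery error is compared with
$$\sigma_k(x)=\min\{\|x-u\|_{2,1}:u\text{ has at most }k\text{ non-zero blocks}\}.$$
A method is *instance optimal* (Cohen et al., 2009) if its output satisfies
$$\|\hat x-x\|_{2,1}\le\Gamma\,\sigma_k(x)\tag{1}$$
for all $x$, with $\Gamma$ independent of the dimensions. Mixed $\ell_2/\ell_1$ minimization has this property with $O(kd+k\log(eM/k))$ measurements, which is the optimal number (Eldar and Mishali, 2009; Dirksen and Ullrich, 2018).

Scale invariant alternatives include the $\ell_1/\ell_2$ method (Rahimi et al., 2019; Xu et al., 2021) and the $\ell_1/\ell_q$ method (Zhou and Yu, 2020). Zhou (2021) introduced the block version, whose noiseless form for $1<q\le\infty$ is
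$$\min_{z\in\mathbb R^N}\ k_q(z):=\Big(\frac{\|z\|_{2,1}}{\|z\|_{2,q}}\Big)^{\frac q{q-1}}\quad\text{subject to}\quad Az=Ax.\tag{2}$$
Let $s_q(A)$ be the minimum of $k_q$ on $\ker A\setminus\{0\}$. Theorem 2 of that paper gives
$$\|\hat x-x\|_{2,q}\le k^{1/q-1}\sigma_k(x),\qquad\|\hat x-x\|_{2,1}\le\big(4+(k_q(x)/k)^{1-1/q}\big)\sigma_k(x),\tag{3}$$
provided that $s_q(A)^{1-1/q}>4k^{1-1/q}+k_q(x)^{1-1/q}$. The corresponding result for the convex method has no $k_q(x)$ in either its hypothesis or its conclusion (Wang et al., 2019).

Further upper bounds for ratio models on compressible signals, under restricted isometry conditions, are given by Yu and Huang (2026). On the negative side, ratio minimization can produce very large coefficients in practice, and Rahimi et al. (2019) add a box constraint for this reason. Zeng et al. (2021) characterize when unbounded minimizing sequences exist. We know of no earlier lower bound on the constant in (1) for these models that grows with $k$ and holds for all matrices.

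Our contributions are as follows. Throughout, $m\le N/2$.

1. For $q=2$ and every matrix, $\Gamma\ge c\min\{\sqrt k,(\theta/\log(e+\theta))^{1/4}\}$, where $\theta=kd/M$. For $q>2$, every matrix and every $d$, $\Gamma$ is at least a constant times a fixed power of $k^{1-2/q}/\log(2M)$. In these regimes $k_q(x)$ cannot be removed from the result (3) by any condition on $A$.
2. For $q=2$, even $d$ and $M\ge Ck\log M$, we construct matrices with $O(kd\log M)$ rows and $\Gamma\le C\sqrt k\log M$. For $q=\infty$, $d=1$ and $M\ge Ck^2\log M$, we obtain $\Gamma\le C\sqrt{k\log M}$. Thus $\sqrt k$ is the optimal order, up to logarithms, for $q=2$ with long even blocks and for $q=\infty$ with $d=1$.
3. For Gaussian matrices and all $q>1$, $\Gamma\ge c\sqrt{md/(d+\log M)}$ with probability at least $0.9$.

For arbitrary matrices we do not settle the case $1<q<2$, or the case $q=2$ with short blocks.

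### 1.1 Organization and Notations

Section 2 contains the definitions and basic facts. Section 3 proves the lower bounds, Section 4 gives the constructions, and Section 5 concludes.

The norm $\|x\|_{2,q}$ is the $\ell_q$ norm of $(\|x[j]\|_2)_{j\in[M]}$, and $x_S$ is the restriction of $x$ to the blocks in $S$. We assume $A\neq0$ and $1\le k\le M$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\xi_i,\xi_{il}$ are independent random signs.

## 2. Instance optimality of the block $q$-ratio sparsity minimization

**Definition 1.** $\Gamma_{k,q}(A)$ is the least $\Gamma$ such that, whenever $Ax\ne0$, problem (2) has a solution and every solution satisfies (1). It is $\infty$ if no such $\Gamma$ exists.

Part (1) of the next proposition is the block form of observations in Zhou and Yu (2020) and Zeng et al. (2021).

**Proposition 1.** *Let $1<q\le\infty$, $m\le N/2$ and $s=s_q(A)$.*

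*(1) If $Ax\neq0$, every solution of (2) has $k_q(\hat x)\le s$. A solution exists if some feasible $z$ has $k_q(z)<s$.*

*(2) $\Gamma_{k,q}(A)\ge1$. If $\Gamma_{k,q}(A)<\infty$, then $s\ge k$.*

*(3) $s\le M/2+1$ and $s^{1-1/q}\le\sqrt{2M}$.*

**Proof.** (1) For non-zero $h\in\ker A$, $k_q(x+th)\to k_q(h)$ as $t\to\infty$. If the infimum in (2) is below $s$, minimizing sequences are bounded. Otherwise a normalized subsequence would converge to a kernel vector with $k_q<s$.

(2) The signals $x+th$ all have the same solutions, so (1) with $t\to\infty$ gives $\Gamma\ge1$. The vectors with exactly $k$ non-zero blocks, all of unit norm, span $\mathbb R^N$. One of them therefore has $Ax\ne0$. If $\Gamma<\infty$ it solves (2), so $k=k_q(x)\le s$.

(3) Any $\lfloor m/d\rfloor+1$ blocks support a non-zero kernel vector, which gives the first bound. The orthogonal projection $P$ onto $\ker A$ has a diagonal entry $P_{ii}\ge1/2$. Then $h=Pe_i$ satisfies $\|h\|_{2,q}\ge P_{ii}$ and $\|h\|_{2,1}\le\sqrt{MP_{ii}}$. ∎

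The argument behind (3) shows which signals can cause trouble.

**Proposition 2.** *Suppose $s_q(A)^{1-1/q}\ge\rho\ge8k^{1-1/q}$ and $Ax\ne0$. If $\|x\|_{2,1}\le\frac\rho2\|x\|_{2,q}$, every solution of (2) satisfies $\|\hat x-x\|_{2,1}\le8\sigma_k(x)$. Otherwise $\|x\|_{2,1}\le\frac43\sigma_k(x)$.*

**Proof.** Let $S$ index the $k$ largest blocks of $x$, and let $h=\hat x-x$. In the first case, $k_q(\hat x)\le k_q(x)$ gives
$$\|x\|_{2,1}-2\sigma_k(x)+\|h\|_{2,1}-2\|h_S\|_{2,1}\le\|x+h\|_{2,1}\le\|x\|_{2,1}+\tfrac\rho2\|h\|_{2,q}.$$
Since $\|h_S\|_{2,1}\le\frac\rho8\|h\|_{2,q}$ and $\rho\|h\|_{2,q}\le\|h\|_{2,1}$, the claim follows. In the second case, $\|x_S\|_{2,1}\le\frac\rho8\|x\|_{2,q}\le\frac14\|x\|_{2,1}$. ∎

Besides the Hoeffding and bounded differences inequalities, we use the following facts. Theorem numbers refer to Vershynin (2018).

- **(F1)** For symmetric $H$ and standard Gaussian $g$, $\mathbb P(g^THg\le\operatorname{tr}H-t)\le2\exp(-c\min\{t^2/\|H\|_F^2,\,t/\|H\|\})$ (Theorem 6.2.1).
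- **(F2)** For independent $Y_i$ and either sign, $\mathbb E\sup_f\pm\sum_i(f(Y_i)-\mathbb Ef(Y_i))\le2\,\mathbb E\sup_f\sum_i\xi_if(Y_i)$. For $1$-Lipschitz $\phi_i:\mathbb R^b\to\mathbb R$ and any bounded set of arrays $t$, $\mathbb E\sup_t\sum_i\xi_i\phi_i(t_i)\le\sqrt2\,\mathbb E\sup_t\sum_{i,l}\xi_{il}t_{il}$ (Maurer, 2016).
- **(F3)** An $a\times b$ matrix with independent centered entries bounded by $1$ has norm at most $C(\sqrt a+\sqrt b+t)$. One with independent centered isotropic rows of subgaussian norm at most $L$ has least singular value at least $\sqrt a-CL^2(\sqrt b+t)$. Each bound holds with probability at least $1-2e^{-t^2}$ (Theorems 4.4.5 and 4.6.1).
- **(F4)** For a standard Gaussian matrix $G$ with $a$ rows and a bounded set $T$, $\mathbb E\operatorname{diam}(T\cap\ker G)\le Ca^{-1/2}\,\mathbb E\sup_{u\in T}\langle g,u\rangle$ (Theorem 9.4.2).
- **(F5)** For $a$ i.i.d. points in $\mathbb R^b$, the largest difference between the empirical and true measures of a half-space has expectation at most $C\sqrt{b/a}$ (Theorem 8.3.23).

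## 3. Recovery analysis: lower bounds

### 3.1 Arbitrary matrices with $q=2$

The proof uses the familiar representation of $\|\cdot\|_{2,1}^2$ as a minimum of weighted quadratic forms (see Bach et al., 2012). For fixed weights, raising a single weight shows that fitting the data has a positive average cost. Long blocks give enough concentration to treat all weights at once.

**Theorem 1.** *There are absolute constants $C_0,c>0$ such that the following hold for every $A$ with $m\le N/2$. Let $s=s_2(A)$.*

*(1) Suppose $16/s\le\delta\le1/640$ and $\delta^2sd\ge C_0M\log(1/\delta)$. Then there is $x$ with $Ax\ne0$ and at most $2s$ non-zero blocks such that every $z$ with $Az=Ax$ and $k_2(z)\le s$ obeys*
$$\|z-x\|_2\ge\frac{\|x\|_2}{26\sqrt\delta}.$$

*(2) With $\theta=kd/M$,*
$$\Gamma_{k,2}(A)\ge c\min\Big\{\sqrt k,\ \Big(\frac\theta{\log(e+\theta)}\Big)^{1/4}\Big\}.$$
*In particular, $\Gamma_{k,2}(A)\ge c\sqrt k$ when $d\ge kM\log(2k)$.*

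**Proof.** (1) Let $n=\lceil3s/2\rceil$ and $S=[n]$. The range of $\delta$ forces $s$ to be large, so $n\le2s-2\le M$ by Proposition 1. For positive weights $a=(a_j)_{j\in[M]}$, put
$$Q_a(z)=\sum_{j=1}^M\Big(\frac1{a_j}-1\Big)\|z[j]\|_2^2.$$
By the Cauchy–Schwarz inequality,
$$Q_a(z)\ge\frac{\|z\|_{2,1}^2}{\sum_ja_j}-\|z\|_2^2.\tag{4}$$
Hence $Q_a\ge0$ on $\ker A$ if $\sum_ja_j\le s$, and $Q_a$ is positive definite there if $\sum_ja_j<s$.

*Step 1: a finite family of weights.* Let $\mathcal W$ consist of all $a$ whose entries are positive integer multiples of $\delta s/M$ and which satisfy
$$\sum_ja_j\le(1-\delta)s,\qquad\sum_ja_j^2\le s,\qquad a_j\ge\delta/2\quad(j\in S).$$
Then $|\mathcal W|\le\binom{\lfloor M/\delta\rfloor}M\le(e/\delta)^M$. We claim that each $z\ne0$ with $k_2(z)\le s$ has some $a\in\mathcal W$ with
$$Q_a(z)\le5\delta\|z\|_2^2.\tag{5}$$
Set $b_j=\sqrt s\,\|z[j]\|_2/\|z\|_2$, so that $\sum b_j\le s$ and $\sum b_j^2=s$. Let $a_j$ be the least positive multiple of $\delta s/M$ that is at least $(1-3\delta)b_j+\frac\delta2\mathbf 1_{j\in S}$. Then
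$$\sum_ja_j\le(1-3\delta)s+\frac{\delta n}2+\delta s\le(1-\delta)s,\qquad\|a\|_2\le(1-3\delta)\sqrt s+\frac{\delta\sqrt n}2+\frac{\delta s}{\sqrt M}\le\sqrt s.$$
So $a\in\mathcal W$, and
$$Q_a(z)\le\frac{\|z\|_{2,1}\|z\|_2}{(1-3\delta)\sqrt s}-\|z\|_2^2\le\frac{3\delta}{1-3\delta}\|z\|_2^2.$$
This proves (5) and shows that $\mathcal W\neq\emptyset$.

*Step 2: the cost of fitting the data.* For $a\in\mathcal W$ and $x$ supported on $S$, let
$$H_a(x)=\min_{h\in\ker A}Q_a(x+h).$$
Since $Q_a$ is positive definite on $\ker A$, this is a quadratic form on $\mathbb R^{nd}$. We have $H_a(x)\le Q_a(x)\le(2/\delta)\|x\|_2^2$. For $z=x+h$, the bounds $\|h\|_2\le\|h\|_{2,1}/\sqrt s$ and $\|x\|_{2,1}\le\sqrt{2s}\,\|x\|_2$ give
$$\|z\|_2\le\frac{\|z\|_{2,1}}{\sqrt s}+(1+\sqrt2)\|x\|_2,\qquad\text{hence}\qquad\|z\|_2^2\le\frac{\|z\|_{2,1}^2}{(1-\delta)s}+\frac6\delta\|x\|_2^2.$$
By (4), $H_a(x)\ge-(6/\delta)\|x\|_2^2$. Thus $\|H_a\|\le6/\delta$.

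*Step 3: the trace.* Let $x$ be a unit vector supported on one block $j\in S$. Obtain $a'$ from $a$ by adding $\tau=\delta s\ge16$ to $a_j$. Then $Q_{a'}\ge0$ on $\ker A$. Put $\alpha=1/a_j-1$ and $\beta=1/(a_j+\tau)-1$, so that $\beta<\alpha$. For every $h\in\ker A$,
$$\begin{aligned}Q_a(x+h)&\ge Q_a(x+h)-Q_{a'}(h)=\alpha\|x[j]+h[j]\|_2^2-\beta\|h[j]\|_2^2\\&\ge-\frac{\alpha\beta}{\alpha-\beta}=1-a_j-\frac{(1-a_j)^2}\tau,\end{aligned}$$
where the second inequality minimizes over $h[j]\in\mathbb R^d$. Summing over the standard basis of $\mathbb R^{nd}$ gives
$$\operatorname{tr}H_a\ge d\Big(n-s-\frac{n+s}\tau\Big)\ge d\Big(\frac s2-\frac{3s}{16}\Big)\ge\frac{sd}4.$$

*Step 4: the signal.* Let $x$ be standard Gaussian on the blocks in $S$. Since $\|H_a\|_F^2\le72sd/\delta^2$, (F1) gives
$$\mathbb P\big(H_a(x)\le sd/8\big)\le2e^{-c\delta^2sd}.$$
If $C_0$ is large, the union of these events over $\mathcal W$ has probability below $1/2$. Also $\mathbb P(\|x\|_2^2>4sd)\le1/2$. Hence some $x$ satisfies $H_a(x)>\|x\|_2^2/32$ for all $a\in\mathcal W$. It has $Ax\ne0$, since otherwise $H_a(x)=0$.

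For $z$ as in the statement, (5) now gives $\|z\|_2^2\ge\|x\|_2^2/(160\delta)\ge4\|x\|_2^2$. Therefore $\|z-x\|_2\ge\|z\|_2/2\ge\|x\|_2/(26\sqrt\delta)$.

(2) We may assume $\Gamma_{k,2}(A)<\infty$, so that $s\ge k$. Take
$$\delta=C_1\max\big\{1/k,\ \sqrt{\log(e+\theta)/\theta}\big\}$$
with $C_1$ large. If $\delta>1/640$, the claim follows from $\Gamma_{k,2}(A)\ge1$. Otherwise part (1) applies, because $\delta^2sd/M\ge C_1^2\log(e+\theta)$ and $1/\delta\le e+\theta$. By Proposition 1, every solution of (2) then satisfies
$$\|\hat x-x\|_{2,1}\ge\sqrt s\,\|\hat x-x\|_2\ge\frac{\|x\|_{2,1}}{26\sqrt{2\delta}}.$$
Since $\sigma_k(x)\le\|x\|_{2,1}$, the proof is complete. ∎

**Remark.** If $s\ge64k$, Proposition 2 gives the constant $8$ for all signals with $k_2(x)\le s/4$. The signal in Theorem 1 has $k_2(x)\le2s$. For long blocks, the restriction on $k_2(x)$ can therefore be relaxed by at most a constant factor.

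If $d\ge M^2\log M$ and $s$ exceeds an absolute constant, we may take $\delta=C_1/s$. This gives $\|\hat x-x\|_2\ge c\|x\|_{2,1}$, so the whole factor $k^{-1/2}$ in the first bound of (3) is lost.

### 3.2 Arbitrary matrices with $q>2$

For $q>2$, no condition on the block length is needed.

**Theorem 2.** *Let $2<q\le\infty$ and $m\le N/2$. For every $d$ and every $A$,*
$$\Gamma_{k,q}(A)\ge c\Big(\frac{k^{1-2/q}}{\log(2M)}\Big)^{1/6}.$$
*If $d=1$, the exponent $1/6$ can be replaced by $1/2$.*

**Proof.** Assume $\Gamma=\Gamma_{k,q}(A)<\infty$. Put
$$s=s_q(A)\ge k,\qquad\rho=s^{1-1/q},\qquad\Lambda=\frac\rho{\sqrt{s\log(2M)}}.$$
Let $R=1$ if $d=1$ and $R=3\Gamma$ otherwise. It suffices to prove $R^2\Gamma\ge c\Lambda$. Set $n=\lceil4R^2s\rceil$. If $n>M$, then $5R^2s\ge\rho^2/2$ by Proposition 1, so $R\ge c\Lambda$ and we are done. Assume $n\le M$.

Write $h_j$ for the first coordinate of $h[j]$. On $\ker A$ we have $|h_j|\le\|h\|_{2,1}/\rho$. By the Hahn–Banach theorem, there are $T_j\in\mathbb R^N$ with $\|T_j\|_{2,\infty}\le1/\rho$ and $h_j=\langle T_j,h\rangle$ on $\ker A$.

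Split $[M]$ into $n$ sets of size at least $M/(2n)$. Choose $j_i$ uniformly from the $i$-th set, independently. Let $S=\{j_1,\dots,j_n\}$ and
$$\nu=\sup\Big\{\sum_{j\in S}|h_j|:h\in\ker A,\ \|h\|_{2,1}\le1\Big\}.$$
By (F2),
$$\mathbb E\nu\le\frac{2n}M+C\,\mathbb E\Big\|\sum_i\xi_iT_{j_i}\Big\|_{2,\infty}.$$
Given $S$, the norm of each block of this sum has mean at most $\sqrt n/\rho$. By bounded differences, it has subgaussian deviations of the same order. Also $n/M\le\sqrt{n/M}\le\sqrt{2n}/\rho$. We can therefore fix $S$ with
$$\nu\le C\sqrt{n\log(2M)}/\rho\le CR/\Lambda.$$
If $\nu\ge1$ we are again done, so assume $\nu<1$.

Let $x[j]=e_1$ for $j\in S$ and $x[j]=0$ otherwise. Since $\nu<1$, we have $Ax\ne0$. A solution $\hat x=x+h$ of (2) has $\|h\|_{2,1}\le\Gamma n$. By Proposition 1,
$$\|\hat x\|_{2,1}\le\rho\|\hat x\|_{2,q}\le\|h\|_{2,1}+\rho n^{1/q}\le\|h\|_{2,1}+\frac n{2R},$$
where we used $(s/n)^{1-1/q}\le\sqrt{s/n}$.

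For $j\in S$, let $t_j$ be the norm of the last $d-1$ coordinates of $h[j]$. Then
$$\|h[j]+e_1\|_2-\|h[j]\|_2\ge\sqrt{1+t_j^2}-t_j-2|h_j|\ge\frac1{1+2t_j}-2|h_j|.$$
The average of the $t_j$ is at most $\Gamma$, and it is $0$ if $d=1$. Jensen's inequality gives
$$\|\hat x\|_{2,1}-\|h\|_{2,1}\ge\frac nR-2\nu\Gamma n.$$
Comparing the two bounds, $1/(2R)\le2\nu\Gamma\le CR\Gamma/\Lambda$, as required. ∎

### 3.3 Gaussian random matrices

The next result covers all $q>1$, including the value $q=1.5$ favored in the experiments of Zhou (2021).

**Theorem 3.** *Let $1<q\le\infty$ and $2\le m\le N/2$, and let $A$ have i.i.d. $N(0,1)$ entries.*

*(1) For fixed $y\ne0$, the problem $\min\{k_q(z):Az=y\}$ almost surely has a solution. A solution can be selected so that $\|\hat x\|_2$ is distributed as $\|y\|_2/|g|$ with $g\sim N(0,1)$. In particular, $\mathbb E\|\hat x\|_2=\infty$.*

*(2) With probability at least $0.9$, $\Gamma_{k,q}(A)\ge c\sqrt{md/(d+\log M)}$ for all $k$.*

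**Proof.** (1) By rotation invariance and scaling, take $y=e_1$. Let $a$ be the first row of $A$ and $E$ the kernel of the other rows. Choose a unit vector $v$ minimizing $k_q$ on $E$, as a measurable function of those other rows. Then $g=\langle a,v\rangle$ is standard Gaussian. The vector $\hat x=v/g$ is feasible. It is optimal because every feasible point lies in $E$.

(2) Apply (F4) to the unit ball of $\|\cdot\|_{2,1}$, whose Gaussian width is at most $C\sqrt{d+\log M}$. With Markov's inequality and the trivial bound $\|v\|_{2,1}\ge1$, this gives
$$\|v\|_{2,1}\ge c\max\big\{1,\sqrt{m/(d+\log M)}\big\}$$
with probability at least $0.97$.

Let $P$ project orthogonally onto the vectors in $E$ supported on the first $2m$ coordinates. It has rank at least $m$ and is independent of $a$. The signal $x=Pa/\|Pa\|_2^2$ satisfies $Ax=e_1$ and has at most $\lceil2m/d\rceil$ non-zero blocks. With probability at least $0.97$ we have $\|x\|_2\le C/\sqrt m$, and then $\|x\|_{2,1}\le C/\sqrt{\min\{m,d\}}$.

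Finally, $|g|\le3$ with probability at least $0.99$. On these three events,
$$2\Gamma_{k,q}(A)\ge1+\Gamma_{k,q}(A)\ge\frac{\|\hat x\|_{2,1}}{\|x\|_{2,1}}\ge c\sqrt{\frac{md}{d+\log M}}.\qquad∎$$

## 4. Constructions

In both constructions the kernel has an explicit family of minimizers of $k_q$, and every data vector improves one of them to first order. This bounds $\|\hat x\|_{2,1}$ in terms of $\|y\|_2$. The bound plays a role similar to the quotient property of Wojtaszczyk (2010).

### 4.1 The case $q=2$

Let $d$ be even. Identify $\mathbb R^d$ with $\mathbb C^{d/2}$, keeping the real inner product. Complex matrices then act blockwise. For a large absolute constant $K$, to be fixed below, set
$$r=K\sqrt k,\qquad n=100\lceil K^2r^2\log M\rceil,\qquad J=M-n,\qquad\lambda=r/n,\qquad p=1/100.$$
Note that $\lambda\sqrt{n\log M}\le1/K$ and $\lambda\le1/r$.

Define $X\in\mathbb C^{n\times J}$ by $X_{ij}=\pi_{ij}\omega_{ij}$, where the $\omega_{ij}$ are independent and uniform on the unit circle. To define $\pi$, split the rows into groups of $100$. Independently for each group and each column, one uniformly chosen row gets $\pi_{ij}=1$ and the other $99$ get $\pi_{ij}=p^2$. Put $U=\lambda X$ and
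$$A(v,w)=w-Uv,$$
where $v$ has $J$ blocks and $w$ has $n$ blocks. Thus $m=nd$.

Let
$$\alpha=\mathbb E\pi_{ij}\in[p,1.01p],\qquad\kappa=\big(1+\lambda^2n\,\mathbb E\pi_{ij}^2\big)^{1/2}\in[1,2],\qquad\rho=\frac{1+\alpha r}\kappa.$$
Then $\alpha r/2\le\rho\le2r\le\sqrt n$ and $\rho\lambda\le1/2$. If $v$ has one non-zero block, the kernel vector $h=(v,Uv)$ satisfies exactly
$$\|h\|_2=\kappa\|v\|_2,\qquad\|h\|_{2,1}=\rho\|h\|_2.\tag{6}$$

Write $v_{-j}$ for $v$ with its $j$-th block set to zero. Define
$$\psi(v)=\mathbb E\Big\|\sum_lX_{1l}v[l]\Big\|_2,\qquad\Phi_{ij}=\omega_{ij}\Big(1-\frac{\rho\lambda\pi_{ij}}\kappa\Big),$$
and denote columns by $U_j$ and $\Phi_j$. The uneven magnitudes $\pi_{ij}$ make it costly to mix columns, as the next proposition shows.

**Proposition 3.** *If $v[j]$ is a largest block of $v$, then $\psi(v)^2\ge\alpha^2\big(\|v\|_2^2+\frac1{10}\|v_{-j}\|_2^2\big)$.*

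**Proof.** We use the complex convexity inequality $\mathbb E|a+\omega b|\ge(|a|^2+|b|^2/2)^{1/2}$ for $a,b\in\mathbb C$ (see Davis et al., 1984). To verify it, apply Parseval's identity to $(1+t\omega)^{1/2}$. This gives $\mathbb E|1+t\omega|\ge1+t^2/4$ for $0\le t\le1$, and the case $|b|>|a|$ follows by symmetry.

Iterate this inequality in each complex coordinate, using Jensen's inequality. Combining the coordinates by convexity of the Euclidean norm, we obtain
$$\psi(v)\ge\Psi(t):=\mathbb E\sqrt Y,\qquad Y=\sum_l\pi_{1l}^2t_l,$$
where $t_j=\|v[j]\|_2^2$ and $t_l=\|v[l]\|_2^2/2$ for $l\ne j$.

Consider any $t\ge0$ and $l\ne j$ with $0<t_l\le t_j/2$. Let $\Psi_l$ be the value of $\Psi$ with $t_l$ replaced by $0$. Since $\Psi_l\ge p\sqrt{t_j}$, we have $b:=\Psi_l/\sqrt{t_l}\ge\sqrt2\,p$. Conditioning on $\pi_{1l}$ and using Jensen's inequality,
$$\Psi\ge p\sqrt{t_l}+(1-p)\Psi_l,\qquad\mathbb E\frac{\pi_{1l}^2}{\sqrt Y}\ge\frac p{\sqrt{t_l}+\Psi_l}.$$
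Hence
$$\frac{\partial\Psi^2}{\partial t_l}\ge p\,\frac{p+(1-p)b}{1+b}\ge p^2\,\frac{1+\sqrt2(1-p)}{1+\sqrt2\,p}\ge2.2\,\alpha^2.$$
Integrating from $t_l=0$ for $l\ne j$ gives $\Psi^2\ge\alpha^2\big(t_j+2.2\sum_{l\ne j}t_l\big)$, which is the claim. ∎

**Proposition 4.** *There are absolute constants $c,C$, independent of $K\ge1$, with the following property. If $J\ge Cn$, some realization of $X$ satisfies, for all $v$, $y$ and $j$:*

*(a) $\|Uv\|_{2,1}\ge r\psi(v)-(C/K)\|v_{-j}\|_{2,1}$;*

*(b) $\|Uv\|_2\le C\lambda\sqrt n\,(\|v\|_2+\|v\|_{2,1}/r)$;*

*(c) $|U_j^*U_l|\le C/(Kr)$ for $l\ne j$;*

*(d) $\max_l\|\Phi_l^*y\|_2\ge c\|y\|_2$.*

**Proof.** We show that each property holds with probability at least $0.9$.

(a) The norm of $u\in\mathbb C^{d/2}$ is a fixed multiple of $\mathbb E|\gamma^*u|$, where $\gamma$ is a standard complex Gaussian vector. By averaging over $\gamma$, it suffices to treat $v\in\mathbb C^J$. If $v_{-j}=0$, equality holds. Otherwise normalize so that $v_j=a\ge0$ and $\|v_{-j}\|_1=1$. Put
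$$Z(a,v_{-j})=\sum_i\big(|aX_{ij}+(Xv_{-j})_i|-a\pi_{ij}\big).$$
Since $\sum_i\pi_{ij}=\alpha n$ is deterministic, $\|Uv\|_1-r\psi(v)=\lambda(Z-\mathbb EZ)$. Each summand of $Z$ is bounded by $1$ in absolute value and is $1$-Lipschitz in $(Xv_{-j})_i$.

Sort the rows into $100$ classes by their position within their group. The rows of one class are independent. Fix $j$, $a$ and a class. By (F2) and Hoeffding's inequality, the contribution of this class to $\sup_{v_{-j}}(\mathbb EZ-Z)$ has expectation at most
$$C\,\mathbb E\max_l\Big|\sum_i\xi_iX_{il}\Big|\le C\sqrt{n\log M}.$$
By bounded differences, it is at most $C\sqrt{n\log M}$ with probability at least $1-M^{-10}$. Take a union bound over the classes, over $j$, and over $a\in\{0,1/M,2/M,\dots,M\}$.

The function $Z$ is $2n$-Lipschitz in $a$. For $a\ge M$, its $i$-th summand is within $1/(2p^2M)$ of $\operatorname{Re}(\bar\omega_{ij}(Xv_{-j})_i)$. Since $n\le M$, passing to all $a\ge0$ costs only an additive constant. Multiplying by $\lambda$ proves (a).

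(b) Condition on $\pi$ and apply (F3) to the real and imaginary parts of $X$. Since $\lceil r^2\rceil\log M\le n$, a union bound shows that all submatrices with $\lceil r^2\rceil$ columns have norm at most $C\sqrt n$. Split $v$ into groups of $\lceil r^2\rceil$ blocks, in decreasing order of norm. The Euclidean norms of the groups sum to at most $\|v\|_2+\|v\|_{2,1}/r$, which gives (b).

(c) Conditionally on $\pi$, Hoeffding's inequality gives $|U_j^*U_l|\le C\lambda^2\sqrt{n\log M}\le C/(Kr)$ for all pairs.

(d) As vectors in $\mathbb R^{2n}$, the $\Phi_l$ are i.i.d., centered and subgaussian with an absolute constant. Their covariance is a multiple, at least $1/8$, of the identity. By (F3), $\sum_l|\Phi_l^*y|^2\ge cJ\|y\|_2^2$ for all $y\in\mathbb C^n$. Summing over the $d/2$ complex coordinates proves (d). ∎

**Theorem 4.** *There is an absolute constant $C$ with the following property. If $d$ is even, $M\ge2$ and $M\ge Ck\log M$, there is $A$ with $m\le\min\{N/2,\,Ckd\log M\}$ and*
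$$\Gamma_{k,2}(A)\le C\sqrt k\,\log M.$$

**Proof.** Once $K$ is fixed, the hypothesis on $M$ ensures that $n\le M/2$ and that Proposition 4 applies. Take the realization it provides, and let $F(z)=\|z\|_{2,1}-\rho\|z\|_2$.

*Step 1: growth of $F$ on the kernel.* Let $h=(v,Uv)\ne0$, let $v[j]$ be a largest block of $v$, and put $v'=v_{-j}$. Property (a), Proposition 3 and $\|v[j]\|_2\ge\|v\|_2-\|v'\|_2^2/\|v\|_2$ give
$$\|h\|_{2,1}\ge(1+\alpha r)\|v\|_2+\Big(\frac{\alpha r}{25}-1\Big)\frac{\|v'\|_2^2}{\|v\|_2}+\Big(1-\frac CK\Big)\|v'\|_{2,1}.$$
Properties (b) and (c) give
$$\|h\|_2^2\le\kappa^2\|v\|_2^2+\frac C{Kr}\|v\|_2\|v'\|_{2,1}+\frac C{K^2}\Big(\|v'\|_2^2+\frac{\|v'\|_{2,1}^2}{r^2}\Big),$$
and therefore
$$\|h\|_2\le\kappa\|v\|_2+\frac CK\Big(\frac{\|v'\|_2^2}{\|v\|_2}+\frac{\|v'\|_{2,1}}r\Big).$$
Recall that $\rho\kappa=1+\alpha r$, $\rho\le2r$ and $r\ge K$. For large $K$ it follows that
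$$F(h)\ge c\Big(\frac{r\|v'\|_2^2}{\|v\|_2}+\|v'\|_{2,1}\Big).$$
Fix such a $K$, also large enough that $\rho\ge8\sqrt k$ and that the factor $C\lambda\sqrt n$ in (b) is at most $1$. Define
$$T=\rho\|h\|_2,\qquad D=\|v'\|_2+\frac{\|v'\|_{2,1}}r,\qquad\Delta=\min\Big\{1,\frac D{\|h\|_2}\Big\}.$$
Since $\|v\|_2\le\|h\|_2$, we obtain
$$F(h)\ge cT\Delta^2.\tag{7}$$
Together with (6), this shows $s_2(A)=\rho^2$.

*Step 2: the derivative in the direction of the data.* Let $\operatorname{sgn}$ normalize each non-zero block and leave zero blocks unchanged. Set
$$G(h)=\operatorname{sgn}(Uv)-\rho\,\frac{Uv}{\|h\|_2},\qquad h^0=\big(v-v',\,U(v-v')\big).$$
Then $G(h^0)=\Phi_jv[j]/\|v[j]\|_2$. We claim that
$$\|G(h)-G(h^0)\|_2\le C\sqrt n\,\Delta.\tag{8}$$
This is clear for $\Delta\ge1/4$, because $\|G\|_2\le2\sqrt n$.

If $\Delta<1/4$, then $\|h-h^0\|_2\le2D\le\|h\|_2/2$, so $\|v[j]\|_2\ge\|h\|_2/4$. Every block of $U(v-v')$ has norm at least $p^2\lambda\|v[j]\|_2$. The normalizations of two vectors $a$ and $b\neq0$ differ by at most $2\|a-b\|_2/\|b\|_2$. Thus
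$$\|G(h)-G(h^0)\|_2\le\frac{2\|Uv'\|_2}{p^2\lambda\|v[j]\|_2}+\frac{2\rho\|h-h^0\|_2}{\|h\|_2},$$
and (b) gives (8).

*Step 3: the size of the solutions.* By scaling, let $\|y\|_2=1$. Put $g=\max_l\|\Phi_l^*y\|_2$, so that $g\ge c$ by (d). The feasible points are $z=h+(0,y)$ with $h\in\ker A$. For $h\ne0$,
$$\|z\|_{2,1}\ge\|h\|_{2,1}+\langle\operatorname{sgn}(Uv),y\rangle,\qquad\|z\|_2\le\|h\|_2+\frac{\langle Uv,y\rangle+1/2}{\|h\|_2}.$$
By (7) and (8),
$$F(z)\ge cT\Delta^2-g-C\sqrt n\,\Delta-\frac{\rho^2}{2T}\ge-g-\frac{Cn}T.\tag{9}$$

Next we build a competitor. Choose $l$ and a unit vector $u$ with $\langle\Phi_lu,y\rangle=-g$. Let $h^*=(v,Uv)$, where the only non-zero block of $v$ is $v[l]$, a positive multiple of $u$. Scale it so that $\rho\|h^*\|_2=T_0$, and let $z^*=h^*+(0,y)$. Every block of $Uv$ has norm at least $cT_0/n$. Apply
$$\|a+b\|_2\le\|a\|_2+\frac{\langle a,b\rangle+\|b\|_2^2/2}{\|a\|_2}$$
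to these blocks, and bound $\|z^*\|_2$ below by convexity. With (6), this yields $F(z^*)\le-g+Cn/T_0$. Taking $T_0$ to be a large constant multiple of $n$, we get
$$F(z^*)\le-g/2,\qquad\rho\|z^*\|_2\le Cn.$$
In particular $k_2(z^*)<s_2(A)$, so solutions exist by Proposition 1.

Let $\hat x=h+(0,y)$ be a solution and $T=\rho\|h\|_2$. If $T\le n$, then $\rho\|\hat x\|_2\le2n$. If $T>n$, then (9) gives $-F(\hat x)\le Cg$. Optimality gives $F(\hat x)/\|\hat x\|_2\le F(z^*)/\|z^*\|_2$, and so $\|\hat x\|_2\le C\|z^*\|_2$. In both cases, after undoing the scaling,
$$\|\hat x\|_{2,1}\le\rho\|\hat x\|_2\le Cn\|y\|_2.\tag{10}$$

*Step 4: the error bound.* By Proposition 2, we only need to treat signals with $\|x\|_2<2\|x\|_{2,1}/\rho$, and these satisfy $\|x\|_{2,1}\le\frac43\sigma_k(x)$. For them, (b) gives $\|Ax\|_2\le C\|x\|_{2,1}/r$. By (10),
$$\|\hat x-x\|_{2,1}\le(1+Cn/r)\|x\|_{2,1}\le C\sqrt k\,\log M\;\sigma_k(x).\qquad∎$$

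### 4.2 The case $q=\infty$ with $d=1$

**Theorem 5.** *There is an absolute constant $C$ with the following property. If $d=1$, $M\ge2$ and $M\ge Ck^2\log M$, there is $A$ with $m\le\min\{M/2,\,Ck^2\log M\}$ and*
$$\Gamma_{k,\infty}(A)\le C\sqrt{k\log M}.$$

**Proof.** Let $\rho=8k$ and $m=\lceil K\rho^2\log M\rceil\ge4\rho^2$, with $K$ a large constant. Let $B$ be an $m\times(M-m)$ matrix of independent signs, with columns $B_l$. Define $A(u,w)=\rho u+Bw$. With positive probability both of the following hold.

- (i) $|\langle B_l,B_{l'}\rangle|\le m/(4\rho)$ for $l\ne l'$.
- (ii) For each $i$, the vectors $B_{il}B_l$, with the $i$-th coordinate deleted, have a convex hull containing the Euclidean ball of radius $1/2$ about $0$.

Property (i) follows from Hoeffding's inequality. Property (ii) is a standard fact about random sign polytopes (cf. Giannopoulos and Hartzoulaki, 2002), and we include the argument. The vectors in question are i.i.d. sign vectors. By the Paley–Zygmund inequality, each half-space $\{\langle a,\cdot\rangle\ge1/2\}$ with $\|a\|_2=1$ has probability at least $3/32$. Since $M\ge Cm$, (F5) and bounded differences show that all these half-spaces contain a sample point, with probability at least $1-e^{-cM}$. A union bound over $i$ gives (ii).

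For $z=(u,w)$ with $Az=y$, take the $i$-th equation and the inner product with $B_l$. This gives
$$\rho|u_i|\le\|y\|_\infty+\|z\|_1-|u_i|,\qquad|w_l|\le\frac{\|y\|_2}{\sqrt m}+\frac{\|z\|_1}{4\rho}.\tag{11}$$
With $y=0$ we get $s_\infty(A)\ge1+\rho$.

Let $y\ne0$ and $\tau=2\|y\|_2$. Changing sign if necessary, assume $y_i=\|y\|_\infty$ for some $i$. By (ii), there are convex weights $p_l$ such that $\sum_lp_lB_{il}B_l$ equals $-y/\tau$ off the $i$-th coordinate. Set $w_l=-\tau p_lB_{il}$ and $u=(y_i+\tau)e_i/\rho$. This point is feasible, and
$$k_\infty\big((u,w)\big)\le1+\frac{\rho\tau}{\tau+\|y\|_\infty}<1+\rho.\tag{12}$$
Hence solutions exist.

Let $\hat x=(\hat u,\hat w)$ be a solution. Suppose first that a largest entry lies in $\hat u$, and put $R=\|\hat x\|_1-\|\hat x\|_\infty$. By (11),
$$k_\infty(\hat x)\ge1+\frac{\rho R}{R+\|y\|_\infty}.$$
Comparison with (12) gives $R\le\tau$, and so $\|\hat x\|_1\le3\|y\|_2$. If instead a largest entry is some $\hat w_l$, then $\|\hat x\|_1\le2\rho|\hat w_l|\le\|y\|_2+\|\hat x\|_1/2$. In both cases $\|\hat x\|_1\le3\|y\|_2$.

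By Proposition 2, it remains to treat signals with $\|x\|_\infty<2\|x\|_1/\rho$. These have $\|x\|_2^2\le2\|x\|_1^2/\rho$, so (i) gives
$$\|Ax\|_2\le\rho\|x\|_2+\Big(m\|x\|_2^2+\frac m{4\rho}\|x\|_1^2\Big)^{1/2}\le C\sqrt{m/\rho}\,\|x\|_1.$$
Since $\|x\|_1\le\frac43\sigma_k(x)$ and $m/\rho\le Ck\log M$, the theorem follows. ∎

Combining Theorems 1, 2, 4 and 5 gives two-sided bounds.

**Corollary 1.** *Let $M\ge2$, and let $\Gamma^*_{k,q}$ be the infimum of $\Gamma_{k,q}(A)$ over all non-zero matrices with at most $N/2$ rows.*

*(1) If $M\ge Ck\log M$ and $d\ge kM\log(2k)$ is even, then $c\sqrt k\le\Gamma^*_{k,2}\le C\sqrt k\,\log M$.*

*(2) If $M\ge Ck^2\log M$ and $d=1$, then $c\sqrt{k/\log M}\le\Gamma^*_{k,\infty}\le C\sqrt{k\log M}$.*

## 5. Conclusion

For $q\ge2$, the dependence on $k_q(x)$ in the guarantees for block $q$-ratio sparsity minimization comes from the model itself. With at most $N/2$ measurements, no matrix gives a constant in (1) that is independent of the dimensions when $q>2$ and $\log M=o(k^{1-2/q})$, or when $q=2$ and the blocks are long. In the two settings of Corollary 1, the best constant is $\sqrt k$ up to logarithmic factors, whereas the convex method attains an absolute constant.

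These results concern global minimizers of (2) without an added bound on the norm of $z$. For $1<q<2$, and for $q=2$ with short blocks, Theorem 3 rules out Gaussian matrices when $md/(d+\log M)$ is large. Whether a specially designed matrix can be instance optimal in those cases remains open.
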